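# The optimal number of generalized Newton steps for generalized equations with polynomial saddle operators of fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized equation $0\in F(x)+T(x)$ in $\mathbb R^n$, where $T$ is an arbitrary maximal monotone operator and $F$ is a known strictly monotone polynomial map of degree less than $D$. We count the linearized inclusions solved; computations involving $F$ alone are not counted. Suppose that $F$ is the gradient of a convex polynomial or the saddle operator of a convex–concave polynomial. Then a modified generalized Newton method reduces any valid initial error bound by a factor $\varepsilon$ in $(nD)^c+D^c\,n\log\log(1/\varepsilon)$ steps, where $c$ is an absolute constant. No Kantorovich condition or regularity of the solution is assumed, and the bound does not depend on the coefficients of $F$. The order $n\log\log(1/\varepsilon)$ is optimal as $\varepsilon\to0$, even for $F(x)=(x_1^3,\dots,x_n^3)$ and randomized methods. Without the saddle structure, order $\log(1/\varepsilon)$ steps can be necessary.

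**Keywords.** Generalized Newton method; Maximal monotone operator; Singular solution; Global convergence; Lower complexity bound.

**2020 Mathematics Subject Classification.** 49M15, 47H05, 65Y20.

## 1. Introduction

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone and let $F:\mathbb R^n\to\mathbb R^n$ be differentiable. We want to approximate a point $x^*$ with
$$0\in F(x^*)+T(x^*).\tag{1.1}$$
The generalized Newton method of Josephy [9] computes $x_{k+1}$ from
$$0\in F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1}).\tag{1.2}$$

Semi-local theorems for (1.2) were given by Uko [18], Zhang, Wang and Guu [22], Silva [15], and Argyros, George and Erappa [2]. They allow an arbitrary $T$, and in the noncritical case they give accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps. They require the symmetric part of $F'(x_0)$ to be positive definite and the first step to be small. The local theory requires a regular solution [4, 13]. In [2, Remark 3.9] the authors ask whether the smallness hypothesis can be weakened. We ask what remains of Newton's speed when both hypotheses are removed.

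Call a *step* the solution of one inclusion
$$0\in a+Ax+T(x),\qquad \widehat A:=\tfrac12(A+A^{\mathsf T})\ \text{positive definite}.\tag{1.3}$$
A method knows $F$, chooses $a$ and $A$ freely, and learns about $T$ only through steps. This covers (1.2) in the setting of [2], its regularized versions, and methods based on resolvents of $T$. We take $F$ to be a strictly monotone polynomial map of degree less than $D$. The error is measured by the affine invariant quantity $\rho(x,x^*)$, where
$$\rho(x,y)=\langle F(x)-F(y),x-y\rangle .$$

Our main result, Theorem 3.7, concerns gradients of convex polynomials and saddle operators of convex–concave polynomials. For these,
$$(nD)^c+D^c\,n\log\log(1/\varepsilon)$$
steps reduce any valid bound on $\rho(x_0,x^*)$ by the factor $\varepsilon$, for every $T$ and however singular the solution is. Corollary 3.8 removes strict monotonicity when the error is measured by the residual. Theorem 4.3 shows that the factor $n$ is necessary, and Theorem 4.4 shows that the saddle structure cannot simply be dropped.

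Earlier results without regularity are of three kinds. Dimension-free bounds for smooth monotone problems, which count evaluations of an unknown $F$, are powers of $1/\varepsilon$ [1, 8, 20, 21]. For convex polynomials, Nesterov [11] obtained a linear rate in degree four, and Slot, Steurer and Wiedmer [16] obtained running time polynomial in $\log(1/\varepsilon)$ over polyhedra. Finally, doubly logarithmic dependence on $\varepsilon$ is known for explicitly given semialgebraic problems, at a cost exponential in $n$ [12], and locally for certain singular zeros of equations [5, 7]. These last results do not apply to a general $T$.

The idea of the proof is to follow the volume of the sets $\{x:\rho(x,x^*)\le 2^{-s}\}$. Suitably defined, its logarithm is concave in $s$, with slopes in $[-n/2,0]$. Where it is nearly affine, $F$ is close to a weighted homogeneous map. The centre of homogeneity can then be located from $F$ alone, up to directions in which $F$ is nearly linear, and one Newton step from that centre crosses many scales. The concavity argument is that of Kempf and Ness [10]. Weighted homogeneous approximation of convex functions at a fixed point goes back to Schulz [14]. Long steps between a few critical scales appear, for linear programming, in Vavasis and Ye [19].

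Section 2 collects facts on monotone polynomial maps. Section 3 contains the method and its convergence analysis, and Section 4 the lower bounds.

## 2. Preliminaries

We refer to [3] for standard facts on monotone operators. Throughout, $F$ is a polynomial map of degree at most $D-1$, $D\ge2$, which is strictly monotone on $\mathbb R^n$. Put $S(x)=\widehat{F'(x)}$ and $W(x)=F'(x)-S(x)$. Then $S(x)$ is positive semidefinite and
$$\rho(x,x+h)=\int_0^1\langle S(x+\theta h)h,h\rangle\,d\theta .$$

**Definition 2.1.** $F$ is a *saddle operator* if $F=J\nabla f$, where $f$ is a polynomial and $J$ is diagonal with entries $\pm1$. The coordinates with a given sign form a *block*.

Thus $f$ is convex in one block and concave in the other, and $S(x)$ is block diagonal. Gradients correspond to $J=I$. When $F$ is not assumed to be a saddle operator, all coordinates form one block.

Logarithms are to base 2 unless indicated. The letter $c$ denotes absolute constants. We write $p\lesssim q$ if $p\le 2^{(nD)^c}q$. For a polynomial map $G(z)=\sum g_{i,\alpha}z^\alpha e_i$ and an affine map $\chi(z)=a+Bz$, set
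$$\|G\|^2=\sum\alpha!\,g_{i,\alpha}^2,\qquad (\chi^*G)(z)=B^{\mathsf T}G(a+Bz).$$
When $a=0$ we write $B^*G$. The norm is the $L^2$ norm for the standard complex Gaussian measure, so $\|O^*G\|=\|G\|$ for orthogonal $O$. In at most $n+1$ variables and degree at most $D$, interpolation shows that $\|G\|$, the largest coefficient, and the maximum of $|G|$ on the unit ball are comparable in the sense of $\lesssim$.

**Lemma 2.2.** *Let $G$ be a monotone polynomial map of degree less than $D$ in at most $n+1$ variables, with $G(0)=0$ and $G'(0)$ symmetric. Then $\|G\|\lesssim\max_iG_i(e_i)$.*

*Proof.* By homogeneity it suffices to bound $M=\|G\|$ when all $G_i(e_i)\le1$. Assume $M\ge1$ and put $R=M^{1/D}$. The polynomial $t\mapsto G_i(te_i)$ maps $[0,1]$ into $[0,1]$, so its coefficients are $\lesssim1$. For $|y|\le1$ and $|t|\le R$, monotonicity gives
$$tG_i(y)+\langle G(te_i),y\rangle\le\langle G(y),y\rangle+tG_i(te_i)\lesssim M.\tag{2.1}$$
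Hence $|G(te_i)|\lesssim MR$ for $|t|\le R$, and the coefficient of $t^k$ in $G(te_i)$ has norm $\lesssim MR^{1-k}$. For $t=\pm\sqrt R$ we get $|G(te_i)-tG'(0)e_i|\lesssim M$. Inserting these two values in (2.1) yields
$$|G_i(y)+\langle G'(0)e_i,y\rangle|\lesssim M/\sqrt R .$$
Since $G'(0)$ is symmetric, the map on the left is $G$ with its linear terms doubled. So $M\lesssim M/\sqrt R$, and $M=R^D\lesssim1$. □

Put $G_x(h)=F(x+h)-F(x)-W(x)h$. For a matrix $B$ with at most $n+1$ columns, Lemma 2.2 gives
$$\|B^*G_x\|\lesssim\max_i\rho(x,x+Be_i)\lesssim\|B^*G_x\|.\tag{2.2}$$
Using two columns and one column, respectively, we obtain
$$\rho(y,z)\lesssim\rho(x,y)+\rho(x,z),\tag{2.3}$$
$$t^2\rho(x,x+h)\lesssim\rho(x,x+th)\lesssim t^D\rho(x,x+h)\qquad(t\ge1).\tag{2.4}$$
By (2.4), the maximal monotone operator $F+T$ is coercive. So (1.1) has a solution $x^*$, which is unique. Monotonicity of $T$ shows that
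$$\rho(y,x^*)\le\langle g,y-x^*\rangle\qquad\text{for }g\in F(y)+T(y),\tag{2.5}$$
and that the unique solution $x$ of (1.3) satisfies
$$\langle A(x-x^*),x-x^*\rangle\le\langle F(x^*)-a-Ax^*,x-x^*\rangle.\tag{2.6}$$

**Definition 2.3.** A block diagonal $n\times n$ matrix $B$ is *admissible at $(x,\delta)$* if $\|B^*G_x\|\le\delta$. A *frame at $(x,\delta)$* is an admissible matrix with the largest $|\det B|$. We write $V_x(s)=\log|\det B|$ for a frame $B$ at $(x,2^{-s})$.

The admissible matrices form a compact set by (2.2) and (2.4), and include small multiples of $I$. So frames exist and are invertible.

Given a frame $B$ at $(x,\delta)$, we may use the variable $h$ in $x+Bh$ and replace $F$ and $T$ by
$$\delta^{-1}B^*G_x\qquad\text{and}\qquad h\mapsto\delta^{-1}B^{\mathsf T}\big(F(x)+W(x)Bh+T(x+Bh)\big).$$
This divides $\rho$ by $\delta$, and takes steps to steps, frames to frames, and saddle operators to saddle operators. Afterwards $x=0$, $\delta=1$, $B=I$ and $\|F\|\le1$. We call this *normalizing at $(x,\delta)$*.

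**Lemma 2.4.** *After normalization, for all $h,h'$:*

(a) $|h|\lesssim1+\rho(0,h)$;

(b) $\min\{1,|h-h'|\}^D\lesssim(1+|h|)^{D^2}\rho(h,h')$.

*Moreover, in any coordinates:*

(c) *if $\rho(x,y)\lesssim\delta$, $B$ is a frame at $(x,\delta)$ and $C$ is admissible at $(y,\delta)$, then $\|B^{-1}C\|\lesssim1$.*

*Proof.* (a) Let $e$ be a unit vector in one block, and let its $i$th coordinate be largest in modulus. Replacing the $i$th column of $I$ by $te$, $t>0$, gives a block diagonal matrix $C$ with $|\det C|\ge t/\sqrt n$. If $\rho(0,te)\le1$, then by (2.2) some multiple $\theta C$ with $\theta\gtrsim1$ is admissible, so $t\lesssim1$. Hence $\rho(0,te)>1$ for some $t\lesssim1$.

Now let $\rho(0,h)\le1$. Applying (2.2) to the matrix $(I,h)$ shows that the polynomial $z\mapsto\langle S(z)h,h\rangle$ has coefficients $\lesssim1$. Let $\lambda e$, with $|e|=1$, be a nonzero block component of $h$. Then $\lambda^2\langle S(z)e,e\rangle\le\langle S(z)h,h\rangle$. With $t$ as above, $1<\rho(0,te)\lesssim\lambda^{-2}$. Thus $|h|\lesssim1$. The general case follows from $\rho(0,h/t)\le\rho(0,h)/t$ for $t\ge1$.

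(b) Let $|e|=1$. If $\rho(h,h+te)<1$, then (a) and (2.3) give $|h+te|\lesssim(1+|h|)^D$. So $\rho(h,h+te)\ge1$ for some $1\le t\lesssim(1+|h|)^D$. Now use (2.4) and the fact that $r\mapsto\rho(h,h+re)$ increases for $r\ge0$.

(c) By (2.2) and (2.3), $\rho(x,y+Ce_i)\lesssim\delta$. Normalize at $(x,\delta)$ and apply (a) to $y$ and $y+Ce_i$. □

**Lemma 2.5.** *Let $y\in\mathbb R^n$, $\delta=2^{-s}$ and $\ell>0$. There are $w\in\mathbb R^n$ and a matrix $Q$, admissible at $(y,\delta)$, such that $Q\operatorname{diag}(2^{\pm\ell w_i})$ are frames at $(y,2^{\pm\ell}\delta)$. The coefficients of $\Gamma=\delta^{-1}Q^*G_y$ satisfy*
$$|\gamma_{i,\alpha}|\le2^{-\ell|w_i+\langle w,\alpha\rangle-1|}.\tag{2.7}$$
*Moreover, $V_y$ is concave, with slopes in $[-n/2,0]$.*

*Proof.* Let $B_\pm$ be frames at $(y,2^{\pm\ell}\delta)$. Take a blockwise singular value decomposition $B_-^{-1}B_+=O_-\operatorname{diag}(2^{2\ell w_i})O_+^{\mathsf T}$ and put $Q=B_-O_-\operatorname{diag}(2^{\ell w_i})$. Then $Q\operatorname{diag}(2^{\pm\ell w_i})=B_\pm O_\pm$ are frames. Their admissibility reads
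$$\sum\alpha!\,\gamma_{i,\alpha}^2\,2^{\pm2\ell(w_i+\langle w,\alpha\rangle-1)}\le1 .$$
This gives (2.7), and averaging the two inequalities gives $\|\Gamma\|\le1$. Therefore
$$V_y(s)\ge\log|\det Q|=\tfrac12\big(V_y(s-\ell)+V_y(s+\ell)\big).\tag{2.8}$$
Since $\|(\theta B)^*G_y\|\le\theta^2\|B^*G_y\|$ for $0<\theta\le1$, we have $V_y(s)-nt/2\le V_y(s+t)\le V_y(s)$ for $t\ge0$. So $V_y$ is continuous and midpoint concave, with the stated slopes. □

## 3. Global convergence

We begin with a linearly convergent procedure, which needs no saddle structure. It combines the separating hyperplane of Solodov and Svaiter [17] with the ellipsoid method.

**Lemma 3.1.** *Given $x,\delta$ with $\rho(x,x^*)\le\delta$ and $m\ge1$, one can find $x^+$ with $\rho(x^+,x^*)\le2^{-m}\delta$ in at most $cn^2(m+(nD)^c)$ steps.*

*Proof.* Normalize. By Lemma 2.4, $|x^*|\le\kappa$ with $1\le\kappa\lesssim1$. Choose $1\le L\lesssim1$ such that $F$ is $L/2$-Lipschitz on the ball of radius $6\kappa$. For $|y|\le2\kappa$, solve
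$$0\in F(y)+L(y^+-y)+T(y^+).$$
By (2.6), $|y^+-x^*|\le\frac32|y-x^*|\le5\kappa$. The vector $g=F(y^+)-F(y)-L(y^+-y)$ lies in $F(y^+)+T(y^+)$. If $|g|\le\tau:=2^{-m}/(5\kappa)$, then $x^+=y^+$ works, by (2.5). Otherwise,
$$\langle g,y-x^*\rangle\ge\langle g,y-y^+\rangle\ge\frac L2|y-y^+|^2\ge\frac{2|g|^2}{9L}.$$
So the half-space $\{z:\langle g,z-y\rangle\le0\}$ contains the ball of radius $\tau/(5L)$ about $x^*$.

Run the ellipsoid method with these cuts, starting from the ball of radius $2\kappa$. A centre outside that ball is separated from it without a step. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$ [6], so the process stops after $O(n^2\log(\kappa L/\tau))$ cuts. □

In the rest of this section $F$ is a saddle operator. Put $\eta=D^{-c_1}$ and $m_0=(nD)^{c_2}$, where $c_1,c_2$ are large absolute integers. For $m\ge m_0$ set
$$\ell=128D^3m,\qquad\Lambda=2^{\eta\ell},\qquad b=\frac1{4D^2},\qquad\sigma=2^{-b\ell/2}.$$
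We write $O^*(t)$ for a number, vector, matrix or polynomial map of norm at most $\Lambda^{D^c}t$, where $c$ does not depend on $c_1,c_2$.

Note that $\sigma^{1/(8D)}=2^{-2m}$. We first choose $c_1$ so large that $D^2\eta\le b/2$ and each of the finitely many bounds $O^*(\sigma^{1/(8D)})$ below is at most $2^{-m}$. We then choose $c_2$ so large that all constants implied by $\lesssim$ are at most $\Lambda^{1/2}$.

**Definition 3.2.** A point $y$ is a *centre for $(x,\delta,m)$*, where $\delta=2^{-s}$, if $\rho(x,y)\le\delta$ and
$$2V_y(s)-V_y(s-\ell)-V_y(s+\ell)\le\eta\ell.\tag{3.1}$$

This condition does not involve $T$. The next lemma describes $F$ near a centre.

**Lemma 3.3.** *Normalize at $(x,\delta)$. Let $y$ be a centre, and take $Q,w,\Gamma$ from Lemma 2.5. Then the following hold.*

(a) *We have $|y|,\|Q\|,\|Q^{-1}\|\le\Lambda$, and there are integers $k_i\in[2,D]$ with $|w_i-1/k_i|\le D\eta$.*

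(b) *Give the monomial $z^\alpha e_i$ the weight $1/k_i+\sum_j\alpha_j/k_j$, and call it principal if its weight lies in $[1-b,1+b]$. Every nonprincipal coefficient of $\Gamma$ has modulus at most $\sigma$.*

(c) *Let $\Pi$ be the coordinate projection onto the indices with $k_i>2$. Let $H=(I-\Pi)\Gamma'(0)(I-\Pi)$, and let $R$ be the sum of the principal terms of $\Gamma$ of degree at least three. Then*
$$\Gamma(z)=Hz+R(z)+O^*(\sigma^{1/8}),\qquad R=0\ \text{ on }\ker\Pi.\tag{3.2}$$

(d) *The matrix $\Gamma'(0)+\Pi$ is positive definite, and its inverse is $O^*(1)$.*

*Proof.* (a) By Lemma 2.4, $|y|\lesssim1$, $\|Q\|\lesssim1$, and a frame at $(y,1)$ has inverse of norm $\lesssim1$. By (2.8) and (3.1), $|\det Q|\gtrsim\Lambda^{-1/2}$. So $\|Q^{-1}\|\le\Lambda$. Lemma 2.4(b) now gives
$$\langle\Gamma(e),e\rangle=\rho(y,y+Qe)\gtrsim\Lambda^{-D}\qquad(|e|=1).\tag{3.3}$$
Taking $e=e_i$, we find $k_i\in[2,D]$ such that the coefficient of $z_i^{k_i-1}e_i$ is at least $\Lambda^{-D-1}$. By (2.7), $|k_iw_i-1|\le(D+1)\eta$, which proves (a).

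(b) The weight differs from $w_i+\langle w,\alpha\rangle$ by at most $D^2\eta\le b/2$. Apply (2.7).

(c) Call an index $i$ *flat* if $k_i>2$. A linear monomial is principal only if neither of its indices is flat. A nonlinear monomial all of whose variables are nonflat has weight at least $1+1/D$. So $R$ vanishes on $\ker\Pi$. It remains to bound the quadratic terms.

Since $Q$ is block diagonal, $\Gamma=J\nabla\varphi$ for a polynomial $\varphi$. In this proof let $S=\widehat{\Gamma'}$. Then $S_{ij}=J_{ii}\partial_i\partial_j\varphi$ for $i,j$ in the same block. We bound each third derivative $\partial_i\partial_j\partial_l\varphi(0)$. If two of the indices are nonflat, (b) applies.

For a unit vector $e$ in the range of $\Pi$, the polynomial $t\mapsto\langle S(te_l)e,e\rangle$ is nonnegative. Its coefficients are $O^*(1)$ and its value at $0$ is $O^*(\sigma)$. Evaluating at $t=\pm\sigma^{1/2}$ and polarizing, we get
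$$\partial_lS_{ij}(0)=O^*(\sigma^{1/2})\qquad\text{for flat }i,j\text{ and all }l.\tag{3.4}$$
This settles the case of two flat indices in one block, and in particular the case of three flat indices.

In the remaining case $i,j$ are flat and lie in different blocks, and $l$ is nonflat and lies, say, in the block of $i$. Since $J_{ii}=-J_{jj}$, the $t^2$ terms of $S_{ii}(te_j)+S_{jj}(te_i)$ cancel. For $t=\sigma^{1/4}$, (3.4) shows that this sum is $O^*(\sigma^{3/4})$. Both summands are nonnegative, so
$$S_{li}(te_j)^2\le S_{ll}(te_j)\,S_{ii}(te_j)=O^*(\sigma^{3/4}).$$
As $S_{li}(0)=O^*(\sigma)$, Taylor's formula gives $\partial_jS_{li}(0)=O^*(\sigma^{1/8})$. This proves (c).

(d) By (3.2) and (3.3), $\langle He,e\rangle\ge\frac12\Lambda^{-D-1}$ for unit vectors $e\in\ker\Pi$. Also $\Gamma'(0)=H+O^*(\sigma)$ by (b). □

The following rigidity property is the main point: two centres nearly agree in all flat directions.

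**Lemma 3.4.** *In the setting of Lemma 3.3, let $\tilde y=y+Qa$ be another centre. Then*
$$\Gamma(a)-(\Gamma'(0)+\Pi)a=O^*(\sigma^{1/(8D)}).$$

*Proof.* Mark the objects attached to $\tilde y$ by a tilde. Put $P=Q^{-1}\tilde Q$ and $\psi(z)=a+Pz$. Then $a,P,P^{-1}$ are $O^*(1)$, and $\psi^*\Gamma-\tilde\Gamma$ is an affine map.

*Step 1: $P$ is nearly triangular.* Compare the frames at $(y,2^\ell)$ and $(\tilde y,2^\ell)$ by Lemma 2.4(c). This gives
$$|P_{ij}|\lesssim2^{\ell(w_i-\tilde w_j)},\qquad|(P^{-1})_{ji}|\lesssim2^{\ell(\tilde w_j-w_i)}.$$
Distinct numbers $1/k$ with $k\le D$ differ by at least $D^{-2}$. So $P_{ij}=O^*(\sigma)$ if $k_i>\tilde k_j$, and $(P^{-1})_{ji}=O^*(\sigma)$ if $\tilde k_j>k_i$.

If $\#\{j:\tilde k_j\le k\}>\#\{i:k_i\le k\}$ for some $k$, then $P$ maps some unit vector to a vector $O^*(\sigma)$. This contradicts $P^{-1}=O^*(1)$. By symmetry the two counts are equal. After permuting the columns of $\tilde Q$, we may assume $\tilde k_i=k_i$.

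Deleting the small entries, we can write
$$P=(I+N)P_0+O^*(\sigma),$$
where $(P_0)_{ij}=0$ unless $k_i=k_j$, and $N_{ij}=0$ unless $k_i<k_j$. Both factors and their inverses are $O^*(1)$.

*Step 2: an approximate symmetry.* Put $\chi(z)=a+(I+N)z$. By (3.2),
$$\chi^*R-R=(P_0^{-1})^*\tilde\Gamma-R+\text{affine}+O^*(\sigma^{1/8}).$$
Applied to a monomial, $\chi^*$ reproduces it and adds terms whose weights are lower by at least $D^{-2}>2b$. So the left side has no principal terms. On the right, $(P_0^{-1})^*$ preserves weights, so the nonprincipal part of $(P_0^{-1})^*\tilde\Gamma-R$ is $O^*(\sigma)$. Taking nonprincipal parts, we obtain
$$\chi^*R-R=\text{affine}+O^*(\sigma^{1/8}).\tag{3.5}$$

*Step 3: removal of the affine term.* In homogeneous coordinates $\chi=I+\mathcal N$ with $\mathcal N^D=0$. Hence $\chi^t=\sum_{j<D}\binom tj\mathcal N^j$ is a one-parameter group of affine maps, and $\chi^t=O^*(1)$ for $0\le t\le D^2$. The function
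$$p(t)=(\chi^t)^*R-R$$
is a polynomial in $t$ of degree at most $D^2$. For integers $0\le t\le D^2$ we have $p(t)=\sum_{0\le j<t}(\chi^j)^*p(1)$, which is affine up to $O^*(\sigma^{1/8})$ by (3.5). By interpolation the same is true of $p'(0)$.

Let $\zeta$ be the affine vector field generating $\chi^t$, and $Z$ its linear part. Then
$$p'(0)(z)=R'(z)\zeta(z)+Z^{\mathsf T}R(z).$$
This has no constant or linear terms, because $R$ vanishes to order three at $0$. So $p'(0)=O^*(\sigma^{1/8})$. Since $p'(t)=(\chi^t)^*p'(0)$, also $p(1)=O^*(\sigma^{1/8})$. Its value at $z=0$ is $(I+N)^{\mathsf T}R(a)$. Therefore
$$R(a)=O^*(\sigma^{1/8}).$$

By (3.2), both $\Gamma(a)$ and $\Gamma(a-\Pi a)$ now equal $Ha+O^*(\sigma^{1/8})$. Hence $\rho(\tilde y,\tilde y-Q\Pi a)=O^*(\sigma^{1/8})$, and Lemma 2.4(b) gives $\Pi a=O^*(\sigma^{1/(8D)})$. Since $\Gamma'(0)=H+O^*(\sigma)$, the assertion follows. □

**Algorithm 3.5.** Start with $x=x_0$, a bound $\delta=\delta_0\ge\rho(x_0,x^*)$, $\delta_0>0$, and $m=m_0$. Repeat the following trial.

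1. Choose a centre $y$ for $(x,\delta,m)$, with its matrices $Q$ and $\Pi$. If there is no centre, the trial fails.
2. Put $A=F'(y)+\delta Q^{-\mathsf T}\Pi Q^{-1}$ and solve
$$0\in F(y)+A(x^+-y)+T(x^+).\tag{3.6}$$
Put $g=F(x^+)-F(y)-A(x^+-y)$. The trial succeeds if
$$\langle g,x^+-z\rangle\le2^{-m}\delta\qquad\text{for all }z\text{ with }\rho(x,z)\le\delta,\tag{3.7}$$
and fails otherwise.
3. After a success, replace $(x,\delta,m)$ by $(x^+,2^{-m}\delta,2m)$. After a failure with $m>m_0$, halve $m$. After a failure with $m=m_0$, use Lemma 3.1 to update $x$, and replace $\delta$ by $2^{-m_0}\delta$.

By Lemma 3.3(d), (3.6) is a step. It is the Newton step (1.2) at $y$, regularized in the flat directions. By (2.5) and (3.7), the inequality $\rho(x,x^*)\le\delta$ holds throughout.

**Lemma 3.6.** *If $x^*$ is a centre for $(x,\delta,m)$, then the trial succeeds, whichever centre is chosen.*

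*Proof.* Normalize at $(x,\delta)$. Write $x^*=y+Qa$, $x^+=y+Qz$ and $A_0=\Gamma'(0)+\Pi$. Inequality (2.6) becomes
$$\langle A_0(z-a),z-a\rangle\le\langle\Gamma(a)-A_0a,z-a\rangle .$$
By Lemmas 3.3(d) and 3.4, $z-a=O^*(\sigma^{1/(8D)})$. Hence $Q^{\mathsf T}g=\Gamma(z)-A_0z=O^*(\sigma^{1/(8D)})$. By Lemma 2.4(a), the left side of (3.7) is $O^*(\sigma^{1/(8D)})$, and so at most $2^{-m}$. □

We can now prove the main result.

**Theorem 3.7.** *Let $F$ be a strictly monotone polynomial saddle operator on $\mathbb R^n$ of degree less than $D$, and let $T$ be maximal monotone. Let $\delta_0>0$, $\rho(x_0,x^*)\le\delta_0$ and $0<\varepsilon\le1/4$.*

(a) *Algorithm 3.5 reaches $\rho(x,x^*)\le\delta\le\varepsilon\delta_0$ after at most*
$$(nD)^c+D^c\,n\log\log(1/\varepsilon)\tag{3.8}$$
*steps, where $c$ is an absolute constant.*

(b) *The number of steps is also at most $N_0+cD^3\log\log(1/\varepsilon)$, where $N_0$ depends on $F,T,x_0,\delta_0$ but not on $\varepsilon$. In particular, the iterates converge to $x^*$ with R-order at least $2^{1/(cD^3)}>1$.*

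*Proof.* Scale so that $\delta_0=1$ and write $\delta=2^{-s}$. By Lemma 2.5, $\nu=-V_{x^*}''$ is a nonnegative measure of total mass at most $n/2$. The left side of (3.1) for $y=x^*$ is at most $\ell\,\nu([s-\ell,s+\ell])$. So by Lemma 3.6, a failure at $(s,m)$ implies
$$\nu\big([s-128D^3m,\ s+128D^3m]\big)>\eta.\tag{3.9}$$

Between two failures with the same $m$, the value of $s$ increases by at least $m/2$. Indeed, for $m>m_0$ the algorithm must succeed at $m/2$ in between, and for $m=m_0$ it applies Lemma 3.1. Thus, for fixed $m$, each real number lies in at most $512D^3+1$ of the intervals in (3.9). The number of failures with this $m$ is therefore at most
$$(512D^3+1)\frac n{2\eta}\le D^cn.\tag{3.10}$$

A value $m>m_0$ is first reached through a success that increases $s$ by $m/2$. So while $s<\log(1/\varepsilon)$, at most $\log\log(1/\varepsilon)+2$ values of $m$ are tried. Each success doubles $m$ and each failure at most halves it. Hence the successes outnumber the failures by at most the number of values tried.

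Each trial uses at most one step of the form (3.6). By (3.10), Lemma 3.1 is used at most $D^cn$ times, each time with $(nD)^c$ steps. This proves (a).

For (b), choose $s_1>0$ with $\nu([s_1,\infty))\le\eta$. If $m\ge s_1$, then (3.9) forces $0\le s\le129D^3m$, so there are at most $258D^3+1$ failures with this $m$. For the finitely many smaller $m$ use (3.10). The claim on the R-order follows from Lemma 2.4(b), since the iterates do not depend on $\varepsilon$. □

Strict monotonicity is not needed for a small residual.

**Corollary 3.8.** *Let $F$ be a monotone polynomial saddle operator on $\mathbb R^n$ of degree less than $D$, not necessarily strictly monotone, and let $T$ be maximal monotone. Let $L,r>0$ be given. Suppose that (1.1) has a solution within distance $r$ of $x_0$, and that $\|F'\|\le L$ within distance $2r$ of $x_0$. For $0<\varepsilon\le1/4$, a point $z$ with*
$$\operatorname{dist}(0,F(z)+T(z))\le\varepsilon Lr$$
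*can be found in a number of steps bounded as in (3.8).*

*Proof.* Put $\theta=\varepsilon/14$ and $\bar F(x)=F(x)+\theta L(x-x_0)$. This is a strongly monotone saddle operator. By monotonicity, the zero $\bar x$ of $\bar F+T$ satisfies $|\bar x-x_0|\le r$. Apply Theorem 3.7 to $\bar F$ with $\delta_0=2Lr^2$ and accuracy $\theta^3/2$. This gives $x$ with $|x-\bar x|\le\theta r$.

Now solve $0\in\bar F(x)+L(z-x)+T(z)$. By (2.6), $|z-\bar x|\le3\theta r$. The vector $F(z)-\bar F(x)-L(z-x)$ lies in $F(z)+T(z)$ and has norm at most $3L|z-x|+\theta L|z-x_0|\le14\theta Lr$. □

## 4. Lower bounds

Fix $F$. An *$\varepsilon$-method with $N$ steps* is a possibly randomized method that makes at most $N$ steps and has the following property. For every maximal monotone $T$ with $\rho(0,x^*)\le1$, it returns $x$ with $\rho(x,x^*)\le\varepsilon$ with probability at least $2/3$.

Two points $(x,u)$ and $(x',u')$ are *compatible* if $\langle x-x',u-u'\rangle\ge0$. The step (1.3) intersects the graph of $T$ with the set $\{u=-a-Ax\}$, which we call a *plane*.

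**Lemma 4.1.** *Consider a complete $q$-ary tree of depth $h$, with $q\ge3$. Let each node $\theta$ carry a monotone set $Z_\theta$ containing that of its parent. Let each leaf carry a point $x_\theta$ such that $\rho(0,x_\theta)\le1$ and $(x_\theta,-F(x_\theta))$ is compatible with $Z_\theta$. Suppose that:*

(i) *for each inner node, every plane meets the set of at least one child;*

(ii) *no $x$ satisfies $\rho(x,x_\theta)\le\varepsilon$ for two sibling leaves.*

*Then every $\varepsilon$-method has $N\ge h/(3q)$.*

*Proof.* For each leaf, extend $Z_\theta\cup\{(x_\theta,-F(x_\theta))\}$ to a maximal monotone operator. Its solution is $x_\theta$. Choose the leaf uniformly at random, and fix the random choices of the method.

At each step, reveal further edges of the path to the leaf, until the plane meets the set of the current node or the leaf is reached. The revealed edges determine the answer, and the other edges remain uniformly distributed. By (i), each step reveals at most $q$ edges in expectation. So the leaf is reached with probability at most $qN/h$. If it is not reached, the output is correct with conditional probability at most $1/q$, by (ii). Hence $2/3\le qN/h+1/q$. □

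We use Minty's coordinates $z=x+u$, $w=x-u$. Compatibility becomes $|w-w'|\le|z-z'|$. A plane takes the form $z=\beta+Mw$, where $M=(I-A)(I+A)^{-1}$ has norm less than one. For $\bar p=(\bar z,\bar w)$ and $r>0$ put
$$\Diamond(\bar p,r)=\{(z,w):|z-\bar z|+|w-\bar w|\le r\}.$$
A monotone set *leaves $\Diamond(\bar p,r)$ free* if it is compatible with every point of $\Diamond(\bar p,r)$. Equivalently, its points satisfy
$$|w-\bar w|\le|z-\bar z|-r.\tag{4.1}$$

**Lemma 4.2.** *A monotone set that leaves $\Diamond(\bar p,r)$ free can be enlarged to one that still does so and meets every plane with $|\beta+M\bar w-\bar z|\ge r$.*

*Proof.* Adjoin the points $(z,\bar w)$ with $|z-\bar z|\le r$. By Kirszbraun's theorem the result extends to the graph of a nonexpansive map $\Phi:\mathbb R^n\to\mathbb R^n$. Keep the part of this graph with $|z-\bar z|\ge r$. It contains the given set and satisfies (4.1).

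A plane meets the graph of $\Phi$ at the fixed point of $z\mapsto\beta+M\Phi(z)$. If this point has $|z-\bar z|<r$, then $z=\beta+M\bar w$, which is excluded. □

**Theorem 4.3.** *Let $F(x)=(x_1^3,\dots,x_n^3)$ and $0<\varepsilon\le1/4$. Every $\varepsilon$-method has*
$$N\ge\frac n{18}\big(\log_3\log(1/\varepsilon)-n-4\big).$$

*Proof.* Let $k$ be the largest integer with $\log(1/\varepsilon)\ge3^{n+2k+2}$. We may assume $k\ge1$. Put $K=9^k$. We construct a ternary tree for Lemma 4.1 in $n$ stages of $k$ levels each. This gives $N\ge nk/9$, which implies the claim.

Stage $i$ starts at a node whose set leaves some $\Diamond(\bar p,r)\subset\Diamond(0,1)$ free. Here $\bar p$ lies on the graph of $-F$ and has $x_j=0$ for $j\ge i$. At the root we take the empty set and $\Diamond(0,1)$.

*Construction of a stage.* Enlarge the starting set by Lemma 4.2 and call the result $Z$. Call a point of $\Diamond(\bar p,r)$ *inner* if it has the form $(z,\bar w+\phi e_i)$. The points
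$$p(s)=\big(\bar z+(s-s^3)e_i,\ \bar w+(s+s^3)e_i\big),\qquad0<s\le r/4,$$
are inner and lie on the graph of $-F$.

Give the starting node the interval $E=[2^{-K}r/4,\,r/4]$ and the set $Y=\emptyset$. Divide the interval of a node into nine parts of equal logarithmic length, and give the first, fifth and ninth to its children. For a child with interval $E$, let $Y$ be maximal among the monotone sets of inner points that contain the parent's $Y$ and are compatible with all $p(s)$, $s\in E$. The child carries the monotone set $Z\cup Y$.

*Verification of (i).* A plane that misses $Z$ has $z^0=\beta+M\bar w$ with $|z^0-\bar z|<r$. It contains the line
$$\pi(\phi)=(z^0+\phi Me_i,\ \bar w+\phi e_i).$$
Project this line to the coordinates $(x_i,-u_i)$. We claim that it misses one of the boxes $E_j\times\{s^3:s\in E_j\}$, where $E_1<E_2<E_3$ are the children's intervals.

Let $\lambda\ge1$ be their logarithmic length, so that the gaps have logarithmic length $3\lambda$. A line meeting the first two boxes has slope at most $2^{\lambda+1}(\max E_2)^2$. A line meeting the last two has slope at least
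$$2^{-\lambda-1}(\min E_3)^2=2^{5\lambda-1}(\max E_2)^2.$$
This proves the claim. Take a child $(E,Y)$ whose box is missed.

For points of the form $(z,\bar w+\phi e_i)$, write $p\prec p'$ if $\phi'-\phi>|z'-z|$. This relation is transitive, and two such points are compatible exactly when they are incomparable. For inner $p$, the set $I(p)$ of $\phi$ such that $\pi(\phi)$ is compatible with $p$ is a nonempty compact interval, because $|Me_i|<1$. To its left $\pi(\phi)\prec p$, and to its right $p\prec\pi(\phi)$.

If $I(p)$ lies entirely to the left of $I(p')$, then $p\prec\pi(\phi)\prec p'$ for some $\phi$. This is impossible for compatible $p,p'$. It is also impossible for $p=p(s)$, $p'=p(s')$ with $s,s'\in E$: it would give $s<x_i<s'$ and $s^3<-u_i<s'^3$ at $\pi(\phi)$, so the line would meet the box.

Finally, let $I_0$ be the interval on which $\pi(\phi)\in\Diamond(\bar p,r)$. Its endpoints have opposite signs. By the triangle inequality, $\pi$ at the right endpoint precedes no inner point, and $\pi$ at the left endpoint follows none. So $I_0$ meets $I(p)$ for every inner $p$.

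Thus $I_0$ and the intervals $I(p)$, $p\in Y\cup p(E)$, meet pairwise. Being compact intervals, they have a common point $\phi$. By maximality $\pi(\phi)\in Y$, which proves (i).

*End of a stage.* After $k$ levels the interval has the form $[s,2s]$. Between $p(s')$ and $p(s'')$ with $s'<s''$ we have $|\Delta w|-|\Delta z|=2(s''^3-s'^3)$. So compatibility with $p(s)$ and $p(2s)$, together with the triangle inequality, shows that $Y$ satisfies (4.1) for $\Diamond(p(3s/2),s^3)$. This set lies in $\Diamond(\bar p,r)$, so $Z$ leaves it free as well. It starts the next stage. After stage $n$, the point $p(3s/2)$ defines $x_\theta$. It lies in $\Diamond(0,1)$, so $|x_\theta|\le1/2$ and $\rho(0,x_\theta)\le1$.

*Verification of (ii).* The radii after successive stages satisfy $\log(1/r_i)\le3(\log(1/r_{i-1})+K+2)$, with $r_0=1$. Hence $\log(1/r_n)\le3^{n+1}K$, and in the last stage $s\ge s_0:=2^{-3^nK}$. Solutions at sibling leaves differ by at least $s_0$ in the $n$th coordinate. Since $\rho(x,y)\ge(x_n-y_n)^4/4$, any $x$ has error at least
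$$s_0^4/64>2^{-3^{n+2}K}\ge\varepsilon$$
for one of any two siblings. □

The saddle structure entered the upper bound through the quadratic terms in Lemma 3.3(c). The next result shows that such terms can be a real obstruction.

**Theorem 4.4.** *The map $F(x)=(x_1-x_2^2,\ x_2^3/3)$ is strictly monotone on $\mathbb R^2$. For all sufficiently small $\varepsilon$, every $\varepsilon$-method for it has $N\ge c\log(1/\varepsilon)$, with $c>0$. Thus the dependence on the accuracy in Lemma 3.1 is optimal for general monotone polynomial maps.*

*Proof.* We have $\langle F'(x)h,h\rangle=(h_1-x_2h_2)^2$. For $h\ne0$ this vanishes at no more than one point of any line with direction $h$. So $F$ is strictly monotone.

For $\xi\in\mathbb R^2$ and $t>0$ put $Bx=(t^2x_1+\xi_2tx_2,\ tx_2)$. Direct calculation gives
$$t^{-4}B^{\mathsf T}\big(F(\xi+Bx)-F(\xi)\big)=F(x)+(\xi_2/t)(-x_2,x_1).$$
Hence
$$\Psi(x,u)=\big(\xi+Bx,\ -F(\xi+Bx)+t^4B^{-\mathsf T}(u+F(x))\big)$$
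is an affine bijection which multiplies $\langle x-x',u-u'\rangle$ by $t^4$. It preserves the family of planes and the graph of $-F$, and it multiplies $\rho$ by $t^4$. As $t\to0$, the set $\Psi(\Diamond(0,1))$ shrinks to $(\xi,-F(\xi))$.

Since $F$ is not affine near $0$, the graph of $-F$ contains four affinely independent points $p_j=(z_j,w_j)$ in $\Diamond(0,1/2)$. No pair $(\beta,M)$ satisfies $z_j=\beta+Mw_j$ for all $j$. The tuples $(\beta+Mw_j)_j$ form a linear subspace, which is closed. So there is $r\in(0,1/2]$ such that
$$\max_j|\beta+Mw_j-z_j|\ge r\qquad\text{for all }\beta,M.\tag{4.2}$$
Fix $t<1$ so small that the maps $\Psi_j$ attached to the $p_j$ send $\Diamond(0,1)$ into $\Diamond(p_j,r)$.

We construct a 4-ary tree of depth $h$. Each node has a composition $\Psi_\theta$ of the maps $\Psi_j$, such that $\Psi_\theta^{-1}Z_\theta$ leaves $\Diamond(0,1)$ free. The root has the identity and the empty set. For the $j$th child, enlarge $\Psi_\theta^{-1}Z_\theta$ by Lemma 4.2 with $\Diamond(p_j,r)$, map the result back by $\Psi_\theta$, and attach the map $\Psi_\theta\Psi_j$. Condition (i) of Lemma 4.1 follows from (4.2).

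At a leaf define $x_\theta$ by $\Psi_\theta(0)=(x_\theta,-F(x_\theta))$. Then $|x_\theta|\le1/2$, so $\rho(0,x_\theta)\le1$. The value of $\rho$ between sibling solutions is at least a fixed positive multiple of $t^{4h}$. By (2.3), there is $\varepsilon_0>0$ such that (ii) holds whenever $\varepsilon<\varepsilon_0t^{4h}$. Lemma 4.1 gives $N\ge h/12$ for the largest such $h$. □

**Remark 4.5.**

(a) By Theorems 3.7 and 4.3, for each fixed $D\ge4$ the worst-case number of steps for strictly monotone polynomial saddle operators is $\Theta(n\log\log(1/\varepsilon))$, once $\varepsilon$ is small in terms of $n$ and $D$. The implied constants depend only on $D$. Under a strict Kantorovich condition the count is $O(\log\log(1/\varepsilon))$ in every dimension. For this class, dropping that condition therefore costs a factor of order $n$ asymptotically.

(b) Finding frames and centres, and checking (3.7), are semialgebraic problems that involve $F$ but not $T$. We have not bounded their arithmetic cost, and we have not optimized the exponent $c$.

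(c) The upper bounds require $F$ to be monotone on all of $\mathbb R^n$. The operators $T$ in the lower bounds are maximal monotone, but they need not be subdifferentials.

## References

[1] K. Antonakopoulos, S. J. Wright, Accelerated second-order methods for monotone equations under higher-order smoothness, arXiv:2612.10213, 2026.

[2] I. K. Argyros, S. George, S. M. Erappa, Expanding the applicability of the generalized Newton method for generalized equations, Commun. Optim. Theory 2017 (2017), Article ID 12.

[3] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. 29 (1994), 161–186.

[5] M. Giusti, G. Lecerf, B. Salvy, J.-C. Yakoubsohn, On location and approximation of clusters of zeros: case of embedding dimension one, Found. Comput. Math. 7 (2007), 1–58.

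[6] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[7] J. D. Hauenstein, B. Mourrain, A. Szanto, Certifying isolated singular points and their multiplicity structure, Proceedings of ISSAC 2015.

[8] R. Jiang, T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212, 2026.

[9] N. Josephy, Newton's method for generalized equations and the PIES energy model, University of Wisconsin–Madison, 1979.

[10] G. Kempf, L. Ness, The length of vectors in representation spaces, Lecture Notes in Math. 732, Springer, 1979, 233–243.

[11] Yu. Nesterov, Quartic regularity, arXiv:2201.04852, 2022.

[12] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, SIAM J. Comput. 21 (1992), 1008–1025.

[13] S. M. Robinson, Strongly regular generalized equations, Math. Oper. Res. 5 (1980), 43–62.

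[14] H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, Indiana Univ. Math. J. 40 (1991), 1267–1275.

[15] G. N. Silva, On the Kantorovich's theorem for Newton's method for solving generalized equations under the majorant condition, Appl. Math. Comput. 286 (2016), 178–188.

[16] L. Slot, D. Steurer, M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440, 2025.

[17] M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999), 59–70.

[18] L. U. Uko, Generalized equations and the generalized Newton method, Math. Program. 73 (1996), 251–268.

[19] S. A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74 (1996), 79–120.

[20] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462, 2026.

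[21] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang, Optimal high-order methods for solving monotone variational inequalities, arXiv:2609.23557, 2026.

[22] Y. Zhang, J. Wang, S.-M. Guu, Convergence criteria of the generalized Newton method and uniqueness of solution for generalized equations, J. Nonlinear Convex Anal. 16 (2015), 1485–1499.
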